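# When Does Modeling the Confounder Help? Minimax Regret for Contextual Bandits with an Unknown Context Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Treatment effect oracles let a contextual bandit ignore the confounder, the part of the reward shared by all actions. We determine when anything is lost by ignoring it. We take two actions, a nondegenerate affine treatment effect, a $\beta$-Hölder confounder, and an unknown context density in dimension $d\ge4$, and we find the minimax regret exponent for every $\beta$. An $R$-learner that makes no use of smoothness attains regret $T^{1/3}$, and no algorithm improves this exponent until $\beta$ exceeds $(d^2+3)/(3d+3)$. With a known density, the threshold would be $\beta=1$. Above the threshold, the optimal exponent is attained by a policy that is deterministic after a short pilot.

## 1 INTRODUCTION

We consider stochastic contextual bandits in which the treatment effect is simple and the rest of the reward is not. With two actions, the mean reward is $h(x)+a\tau(x)$, and only $\tau$ matters for decisions. Carranza et al. (2023) reduce such problems to estimating $\tau$ with the $R$-learner of Nie and Wager (2021). For linear $\tau$ they obtain regret $\tilde O(\sqrt T)$ under any confounder $h$. They also observe that a good model of the mean reward improves their estimation rates by a constant factor.

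In this paper, we ask how much better any algorithm can do when the effect is nondegenerate and the confounder is smooth. The $R$-learner learns only where actions are randomized, and randomization costs regret. Smoothness offers an alternative. Under a deterministic policy, the mean reward jumps across the decision boundary, and the jump equals the treatment effect. If the context density is known, estimating this jump beats randomization as soon as $h$ has more than one derivative.

We show that about $d/3$ derivatives are needed when the density is unknown, even if it is promised to be within one percent of uniform. The reason is that the density and the confounder can be correlated. We build a prior under which the posterior mean of the confounder, given the contexts, cancels the jump at almost every observed point. The cancellation fails essentially only when two very close contexts fall on opposite sides of the boundary. An algorithm built on such pairs matches the resulting lower bound.

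### 1.1 Related Work

**Contextual Bandits.** Greenewald et al. (2017), Krishnamurthy et al. (2018) and Carranza et al. (2023) obtain $\sqrt T$-type regret with unrestricted confounders. Kim et al. (2025) obtain logarithmic regret for fixed arms with a positive gap. When the whole reward is linear, a margin condition gives logarithmic regret (Goldenshluger and Zeevi, 2013; Bastani et al., 2021). When both arms are only $\beta$-smooth, Hu et al. (2022) obtain $\tilde O(T^{d/(2\beta+d)})$ at our margin exponent. Our model lies between these cases.

**Heterogeneous Treatment Effect Estimation.** Close-pair estimators and the role of the covariate density are studied by Robins et al. (2008); see also Kennedy et al. (2024). Correcting a close pair by a coarser polynomial fit is the two-scale idea, due to our knowledge to Dobriban et al. (2026). Hou and Li (2026) study it for treatment effects under overlap.

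The closest lower bound is that of Aronow and Lopatto (2026) for variance estimation. We follow their strategy of perturbing the density and the regression function together so as to match all small local configurations. In our problem overlap fails and actions are adaptive. The object to be hidden is a discontinuity, which requires a new interpolation result (Lemma 2) and gives a different exponent.

**Discontinuity Designs.** The univariate rate $n^{-\beta/(2\beta+1)}$ is classical (Porter, 2003). Imbens and Wager (2019) and Cattaneo et al. (2025) treat multivariate boundaries, and Narita and Yata (2021) use boundaries created by algorithms. Randomizing near a boundary is the tie-breaker design (Owen and Varian, 2020). Our upper bounds in the two outer regimes rest on these standard ideas.

## 2 PRELIMINARIES

**Learning Setting.** Fix $d\ge4$, $\beta>0$, $L>0$ and $\Lambda>1$. Context-reward pairs are i.i.d., with contexts in $\mathcal X=[-1,1]^d$ and rewards in $[0,1]$. The context density $\rho$, taken relative to the uniform distribution, is unknown and satisfies $\Lambda^{-1}\le\rho\le\Lambda$. In round $t\le T$ the learner sees $x_t$, picks $a_t\in\{0,1\}$, and sees that action's reward $r_t$.

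**Reward Decomposition.** The mean reward is $h(x)+a\tau(x)$, where
$$\tau(x)=\kappa(\langle\omega,x\rangle-b),\qquad |\omega|=1,\quad |b|\le\tfrac12,\quad \tfrac18\le\kappa\le1 .$$
Let $m=\lceil\beta\rceil$. We assume $[h]_\beta\le L$, meaning that the partial derivatives of order $m-1$ are $(\beta-m+1)$-Hölder with constant $L$. The minimax expected regret is
$$\mathfrak R(T)=\inf_{\text{learners}}\ \sup_{\text{instances}}\ \mathbb E\sum_{t=1}^T\big(\max\{\tau(x_t),0\}-a_t\tau(x_t)\big).$$

**Additional Notation.** We write $x^{(1)}$ for the first coordinate and $J(x)=\mathbb I\{x^{(1)}>0\}$. Positive constants $c,C$ may depend on all fixed parameters, but not on sample sizes. Define
$$\gamma_{\rm rd}=\frac{\beta}{2\beta+1},\qquad \gamma_{\rm pair}=\frac{(d+1)\beta+d-1}{d(d+3)},\qquad \beta_d=\frac{d^2+3}{3(d+1)}.$$
Then $\gamma_{\rm pair}=1/3$ at $\beta=\beta_d$, and $\gamma_{\rm pair}=\gamma_{\rm rd}$ at $\beta=(d-1)/2$. Moreover, $\max\{1,(d-1)/4\}<\beta_d<(d-1)/2$.

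## 3 BOUNDARY EFFECT ORACLES

Our algorithm repeatedly estimates $\tau$ on its current decision boundary. We use coordinates $z=(z^{(1)},y)$ in which this boundary is $\{z^{(1)}=0\}$, and we put $\bar y=(1,y)$. In these coordinates,
$$\tau(z)=\kappa^*z^{(1)}+\langle\vartheta,\bar y\rangle,\qquad |\kappa^*|\le2,\quad|\vartheta|\le1 .$$
We assume that $[h]_\beta\le C$ and that the density is bounded, has bounded support, and is bounded below on $U=[-\frac1{4\sqrt d},\frac1{4\sqrt d}]^d$.

Each oracle plays $n$ rounds and forms observations $(y_i,Y_i)$. It returns the least squares coefficient $\hat\vartheta$ of $Y_i$ on $\bar y_i$, projected onto the unit ball.

### 3.1 Band Oracle

Toss a fair coin when $|z^{(1)}|\le w$, and play $J(z)$ otherwise. Each randomized round gives the observation $Y=4(a-\frac12)r$. The regression is then exactly $R$-loss minimization over affine functions of $y$, with the mean reward estimate set to zero.

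### 3.2 Stencil Oracle

This oracle requires $\beta>1$ and always plays $J(z)$, so the $R$-loss is constant on its data. Its parameters are $\delta\ge n^{-1/d}$ and $u\le1$.

Let $K$ be the dimension of the space of polynomials of degree below $m$. In each open half of $(-1,1)^d$, fix $K$ small disjoint balls around a unisolvent set. Make them so small that interpolation at one point from each ball is unique, with uniformly bounded Lagrange polynomials.

Split the rounds into batches of size $\lfloor\delta^{-d}\rfloor$. Place a grid of disjoint cubic cells of side $2\delta$ in $U$, centered on the boundary. A *stencil* consists of $2K+2$ distinct rounds from one batch and one cell:

- one context in each of the $2K$ rescaled balls;
- contexts $z^+,z^-$ with $J(z^+)=1$, $J(z^-)=0$ and $|z^+-z^-|\le u\delta$.

Using contexts alone, select one stencil from each batch and cell that has one. Let $P_\pm$ interpolate the rewards in the $K$ balls on each side. Let $z^0$ be the point where the segment $[z^-,z^+]$ meets the boundary. The observation at $z^0$ is
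$$Y=\big(r^+-P_+(z^+)+P_+(z^0)\big)-\big(r^--P_-(z^-)+P_-(z^0)\big).$$

**Proposition 1.** *For small enough $w$ and $\delta$, the band and stencil oracles satisfy, respectively,*
$$\mathbb E|\hat\vartheta-\vartheta|^2\le C\Big(w^2+\frac1{nw}\Big),\qquad \mathbb E|\hat\vartheta-\vartheta|^2\le C\Big(u^2\delta^{2\beta}+\frac1{n\delta u^{d+1}}\Big).$$

See Appendix A.1 for the proof. The following choices give mean squared error at most $Cn^{-2\gamma}$.

| Range | Oracle and parameters | $\gamma$ |
|---|---|---|
| any confounder | band, $w=n^{-1/3}$ | $1/3$ |
| $1<\beta<\frac{d-1}2$ | stencil, $\delta=n^{-1/d}$, $u=\delta^{(d-1-2\beta)/(d+3)}$ | $\gamma_{\rm pair}$ |
| $\beta\ge\frac{d-1}2$ | stencil, $\delta=n^{-1/(2\beta+1)}$, $u=1$ | $\gamma_{\rm rd}$ |

## 4 ALGORITHM

**Pilot.** Play uniformly for $\lceil C\log T\rceil$ rounds and regress $4(a-\frac12)r$ on $(1,x)$. Let $(\hat\kappa,\hat\omega,\hat b)$ describe the nearest effect in our class. Fix orthonormal coordinates $(y_0,y)$ centered at $\hat b\hat\omega$, with $y_0=\langle\hat\omega,x\rangle-\hat b$.

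**Epoch Schedule.** Set $v_1=0\in\mathbb R^d$. In epoch $j=1,2,\dots$, until round $T$:

1. Run the applicable oracle with the largest $\gamma$ for $2^j$ rounds, in the coordinates $z=(y_0-\langle v_j,\bar y\rangle,\ y)$.
2. Let $v_{j+1}$ be the projection of $v_j-\hat\vartheta/\hat\kappa$ onto the ball of radius $1/8$.

**Proposition 2.** *The algorithm has expected regret at most $CT^{1-2\gamma}$.*

See Appendix A.2 for the proof.

## 5 MAIN RESULTS

The following theorem shows that this regret exponent is optimal for every $\beta$.

**Theorem 1.** *Let $d\ge4$, and define*
$$e(\beta,d)=\begin{cases}\dfrac13, & \beta\le\beta_d,\\[2mm] \dfrac{d^2+d+2-2(d+1)\beta}{d(d+3)}, & \beta_d\le\beta\le\dfrac{d-1}2,\\[2mm] \dfrac1{2\beta+1}, & \beta\ge\dfrac{d-1}2.\end{cases}$$
*For every $\eta>0$ and all large $T$,*
$$c\,T^{e(\beta,d)-\eta}\le\mathfrak R(T)\le C\,T^{e(\beta,d)}.$$
*If $\beta<\beta_d$ or $\beta\ge(d-1)/2$, the lower bound holds with $\eta=0$.*

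The lower bound holds even if the learner sees all contexts in advance and knows that $\tau$ is one of two given functions.

On these instances, the $\sqrt T$ guarantee of Carranza et al. (2023) can therefore be improved to $T^{1/3}$ while keeping the $R$-learner. For $\beta<\beta_d$, no way of modeling the confounder gains more than a further constant factor.

**Example 1 (A smooth confounder that does not help).** Let $d=100$, $\beta=33$ and $\Lambda=1.01$. Since $\beta_d>33$, the minimax regret is of order $T^{1/3}$, the same as with an arbitrary confounder. If the density is revealed to the learner, it falls to order $T^{1/67}$ (Section 6).

**Hiding a Jump.** The lower bound rests on the following notion. Consider a prior on pairs $(\rho,H)$, where $\rho$ is a density and $H$ is a function on $\mathcal X$. Require that, almost surely,
$$\Lambda^{-1}\le\rho\le\Lambda,\qquad \epsilon(1+\|H\|_\infty)\le\tfrac18,\qquad[2\epsilon H]_\beta\le L. \tag{1}$$
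Draw $(\rho,H)$, then $T$ contexts from $\rho$, then independent bits $B_t$. The prior *hides a jump of size $\epsilon$* if the two laws of $(x_t,B_t)_{t\le T}$ given by
$$B_t\sim{\rm Ber}(\tfrac12)\qquad\text{and}\qquad B_t\sim{\rm Ber}\big(\tfrac12+2\epsilon(J-H)(x_t)\big)$$
are within total variation distance $1/4$.

**Proposition 3.** *There is $c_0\in(0,1)$ such that the following holds for large $T$. If $T^{-2/3}\le\epsilon\le c_0T^{-1/3}$ and some prior hides a jump of size $\epsilon$, then $\mathfrak R(T)\ge cT\epsilon^2$.*

**Proposition 4.** *Let $1<\beta<(d-1)/2$, $\beta\ge(d-1)/4$ and $\gamma>\gamma_{\rm pair}$. For large $T$ and all $\epsilon\le T^{-\gamma}$, some prior hides a jump of size $\epsilon$. The same prior satisfies (1) for any fixed smaller smoothness index.*

Appendix B proves both propositions and deduces Theorem 1.

**Limitations.** In the middle regime, the bounds match only up to a factor $T^{o(1)}$. Our constants grow quickly with $d$, so the results are asymptotic in $T$. The algorithm knows $\beta$, and we treat only two actions and affine effects.

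## 6 EXTENSIONS

**Known Density.** For comparison, suppose the Lebesgue density $\rho_z$ of $z$ is known. A standard kernel average can then serve as the oracle. Take a bounded $k$ supported on $[0,1]$ with $\int s^jk(s)\,ds=\mathbb I\{j=0\}$ for $0\le j<m$. Take a bounded vector function $\psi$, supported on the $y$-section of $U$, with $\int\psi(y)\bar y^\top dy=I$. Play $J(z)$ and set
$$\hat\vartheta=\frac1{nw}\sum_t\frac{r_t\,{\rm sign}(z_t^{(1)})\,k(|z_t^{(1)}|/w)\,\psi(y_t)}{\rho_z(z_t)}.$$
Taylor expansion in $z^{(1)}$ bounds the bias by $Cw^\beta$, and the variance is at most $C/(nw)$. Thus $\gamma_{\rm rd}$ is available for every $\beta$. By Appendix A.2 and the first case of Appendix B.5, the minimax regret is of order $T^{1/(2\max\{\beta,1\}+1)}$. Knowing the density therefore changes the exponent exactly when $1<\beta<(d-1)/2$.

**Discontinuity Designs.** Suppose we observe $n$ i.i.d. pairs $(x,r)$ with $r\in[0,1]$ and $\mathbb E[r\mid x]=h(x)+\theta J(x)$, where $h$ and $\rho$ are as in Section 2. For $\beta$ as in Proposition 4, the minimax root mean squared error for $\theta$ is $n^{-\gamma_{\rm pair}+o(1)}$. Proposition 1 gives the upper bound. Proposition 4 gives the lower bound, since $\theta=0$ cannot be reliably distinguished from $\theta=2\epsilon$. In this range, even a constant jump across a known flat boundary cannot be estimated at the univariate rate.

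## 7 CONCLUSION

We determined the minimax regret exponent for affine treatment effects with a Hölder confounder and an unknown context density. Ignoring the confounder is optimal up to smoothness $\beta_d\approx d/3$, and above that threshold the decision boundary itself is the more useful experiment. Adapting to $\beta$ and removing the subpolynomial gap remain open.

## A ALGORITHM ANALYSIS

Both appendices use standard inequalities for a function $S$ of independent variables (Boucheron et al., 2013).

- *Efron–Stein.* If $S_i$ does not depend on variable $i$, then ${\rm Var}\,S\le\sum_i\mathbb E(S-S_i)^2$.
- *Bounded differences.* If changing variable $i$ changes $S$ by at most $c_i$, then $\log\mathbb Ee^S\le\mathbb ES+\frac18\sum_ic_i^2$.

### A.1 Proof of Proposition 1

Fix $d$ small disjoint cubes, called patches, around the vertices of a simplex inside the $y$-section of $U$. Choose them so that $\sum_l\bar y_l\bar y_l^\top\succeq cI$ whenever one $y_l$ is taken from each.

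**Lemma 1.** *Suppose the following hold.*

- *The number and locations of the observations are functions of the contexts.*
- *Given the contexts, the $Y_i$ are independent and bounded by $C$, with means within $b$ of $\langle\vartheta,\bar y_i\rangle$.*
- *The expected number of observations is at most $CN$.*
- *The number $S$ in each patch has $\mathbb ES\ge cN$ and ${\rm Var}\,S\le C\,\mathbb ES$.*

*Then $\mathbb E|\hat\vartheta-\vartheta|^2\le C(b^2+1/N)$.*

*Proof.* By Chebyshev's inequality, every patch has at least $cN/2$ observations, except with probability $C/N$. On that event the Gram matrix is at least $c'NI$. The conditional mean squared error is then at most $(N_{\rm tot}b^2+C)/(c'N)$, where $N_{\rm tot}$ is the total number of observations. Off the event, the error is at most 2. Taking expectations gives the claim. ∎

For the band oracle, $\mathbb E[Y\mid z]=\tau(z)$ and the counts are binomial. Lemma 1 applies with $b=2w$ and $N=nw$.

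For the stencil oracle, the observations are bounded and use disjoint rounds. Let $f$ be either $h$ or $h+\tau$, and let $\mathcal I$ be interpolation at the $K$ points on the corresponding side. Let $R$ be the remainder after subtracting from $f$ its Taylor polynomial of degree $m-1\ge1$ at the cell center. On the cell, $|R|\le C\delta^\beta$ and $|\nabla R|\le C\delta^{\beta-1}$.

Hence $f-\mathcal If=R-\mathcal IR$ has gradient at most $C\delta^{\beta-1}$. The corresponding bracket in $Y$ has conditional mean
$$f(z^0)+(f-\mathcal If)(z^\pm)-(f-\mathcal If)(z^0)=f(z^0)+O(u\delta^\beta).$$
So we may take $b=Cu\delta^\beta$.

In $(-1,1)^d$, the opposite-side pairs at distance at most $u$ have measure of order $u^{d+1}$. A union bound over pairs shows that a given batch and cell contain a stencil with probability at most $Cu^{d+1}$. For a lower bound, let $n'=\lfloor\delta^{-d}\rfloor$. The probability that exactly $2K+2$ rounds of the batch land in the cell and form a stencil is at least
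$$c\binom{n'}{2K+2}\delta^{d(2K+2)}u^{d+1}(1-C\delta^d)^{n'}\ge c'u^{d+1}.$$

There are order $n\delta^d$ batches. There are order $\delta^{1-d}$ cells, both in total and over each patch. All expected counts are therefore of order $N=n\delta u^{d+1}$.

Finally, let $S$ count the selected stencils in cells lying over a given patch. This is a lower bound on the number of observations in the patch, which is all that the proof of Lemma 1 needs. Deleting a round lowers $S$ by at most one, and only if that round is in a selected stencil. Efron–Stein gives ${\rm Var}\,S\le(2K+2)\mathbb ES$. ∎

### A.2 Proof of Proposition 2

The pilot's population Gram matrix is at least $I/(3\Lambda)$. Apply Hoeffding's inequality to its entries and to the moment vector. With probability at least $1-1/T$, the pilot's coefficients are then within any prescribed constant of the truth. On this event,
$$\tau=\kappa^*(y_0-\langle v^*,\bar y\rangle),\qquad|v^*|\le\tfrac18,\qquad|\kappa^*/\hat\kappa-1|\le\tfrac14 .$$
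The pilot and its failure event cost $O(\log T)$. Condition on a successful pilot.

Each epoch's change of coordinates preserves volume and is uniformly bi-Lipschitz. The box $U$ corresponds to points within $1/2$ of $\hat b\hat\omega$, which lie in $\mathcal X$. So Section 3 applies with $\vartheta=\kappa^*(v_j-v^*)$. The oracle bound is trivial for bounded $n$.

Let $\varepsilon_j=(\mathbb E|v_j-v^*|^2)^{1/2}$. Projection is a contraction, so
$$\varepsilon_{j+1}\le\varepsilon_j/4+C2^{-j\gamma}.$$
Since $\gamma<1/2$, this gives $\varepsilon_j\le C2^{-j\gamma}$.

Let $w_j\le2^{-j\gamma}$ be the band width, with $w_j=0$ for a deterministic oracle. An action in epoch $j$ is wrong only if $|\tau(x)|\le C(w_j+|v_j-v^*|)$. This slab has probability at most $C(w_j+|v_j-v^*|)$. The epoch therefore costs at most $C2^{j(1-2\gamma)}$ in expectation. Summing over epochs completes the proof. ∎

## B LOWER BOUND

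### B.1 Proof of Proposition 3

Draw $(\rho,H)$ from the prior. Let $r_t=(A_t+B_t)/2$ for conditionally independent bits, where $A_t\sim{\rm Ber}(\frac12+a_tx_t^{(1)}/4)$. We compare three environments.

| | Mean of $B_t$ | $\tau(x)$ | $h$ |
|---|---|---|---|
| $P_0$ | $\frac12$ | $x^{(1)}/8$ | $\frac12$ |
| $P_*$ | $\frac12+2\epsilon(J-H)(x_t)$ | $x^{(1)}/8$ | $\frac12+\epsilon(J-H)$ |
| $P_1$ | $\frac12+2\epsilon(a_t-H(x_t))$ | $x^{(1)}/8+\epsilon$ | $\frac12-\epsilon H$ |

By (1), $P_0$ and $P_1$ are mixtures of instances in our class. Call round $t$ a *deviation* if $a_t\ne J(x_t)$. Let $\mathcal E$ be the event that:

- at most $2\Lambda T\epsilon$ contexts have $|x^{(1)}|<\epsilon$;
- at least $T\epsilon/(4\Lambda)$ contexts have $x^{(1)}\in[-2\epsilon,-\epsilon]$;
- at most $T\epsilon/(8\Lambda)$ deviations have $|x^{(1)}|\ge\epsilon$.

We may assume the regret under $P_0$ is at most $T\epsilon^2/(512\Lambda)$. Each deviation with $|x^{(1)}|\ge\epsilon$ costs at least $\epsilon/8$, so the third condition fails with probability at most $1/8$. The first two hold with probability tending to one, because $T\epsilon\to\infty$. Thus $P_0(\mathcal E)\ge3/4$.

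On $\mathcal E$ there are fewer than $N=\lceil3\Lambda T\epsilon\rceil$ deviations. Modify the learner to play $J$ after its $N$th deviation. This does not change the probability of $\mathcal E$ in any environment.

Under $P_0$ and $P_*$, the bits $B_t$ do not depend on actions. The trajectory is generated from $(x_t,B_t)_{t\le T}$ by the same randomized map in both cases. Hence $P_*(\mathcal E)\ge1/2$.

The environments $P_*$ and $P_1$ differ only at deviations, where two Bernoulli means in $[\frac14,\frac34]$ differ by $2\epsilon$. By the chain rule and convexity, the modified learner has
$${\rm KL}(P_*\|P_1)\le22\epsilon^2N\le\tfrac18$$
if $c_0$ is small. Pinsker's inequality gives $P_1(\mathcal E)\ge1/4$.

On $\mathcal E$, action 0 is played at least $T\epsilon/(8\Lambda)$ times with $x^{(1)}\in[-2\epsilon,-\epsilon]$. Under $P_1$ each such round costs at least $3\epsilon/4$. The regret under $P_1$ is therefore at least $cT\epsilon^2$. No step changes if the learner sees all contexts in advance. ∎

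### B.2 Interpolating a Jump

Let $\mathbb B$ be the unit ball of $\mathbb R^d$ and write $X=(x_1,\dots,x_k)\in\mathbb B^k$. Integrals over $X$ use the uniform probability measure. A function $F(z;X)$ has *cost* at most $W$ if
$$F(z;X)=\mathbb E\big[b(z)f_1(x_1)\cdots f_k(x_k)\big]\tag{2}$$
for jointly measurable random real functions with $\|b\|_{C^m(\mathbb B)}\le W$ and $|f_j|\le1$. This is a projective tensor norm (Varopoulos, 1967).

Costs add under sums, by mixing the representations. They multiply under products, up to a constant, by taking independent representations. Symmetrizing in $X$ or averaging out a variable does not increase cost.

If $\Psi$ is smooth and compactly supported, and $A_0,A$ are linear maps, then
$$\Psi(A_0z+AX)\ \text{ has cost at most }\ C_\Psi(1+\|A_0\|)^m.\tag{3}$$
To see this, apply Fourier inversion and expand each exponential into products of sines and cosines of single variables. The bound does not depend on $A$.

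Fix $2\le m\le(d+1)/2$ and $M\ge m+2$. Let $u\le1/4$ be a power of two, and put $\lambda_u=\log^M(1/u)$.

**Lemma 2.** *For each $1\le k\le M$ there is a function $F_k(z;X)$, symmetric in $X$ and of cost at most $C\lambda_u/u$, such that for all $i\le k$,*
$$F_k(x_i;X)\in[0,1],\qquad\int|F_k(x_i;X)-J(x_i)|\,dX\le C\lambda_uu^{d+1}.$$

*Proof.* By symmetrizing and averaging out variables, it suffices to treat $k=M$ without symmetry. Fix a smooth, radial, nonincreasing $\phi$ with $\phi(\xi)=1$ for $|\xi|\le\frac12$ and $\phi(\xi)=0$ for $|\xi|\ge1$.

**Step 1: a first approximation.** Put $\sigma=u^{1/m}$ and
$$G(z;X)=1-\prod_j\Big(1-J(x_j)\,\phi\big((z-x_j)/\sigma\big)\Big).$$
Expand the product and apply (3) to each product of bumps as a whole. This shows that $G$ costs at most $C\sigma^{-m}=C/u$, and that $G(x_i;X)$ costs at most $C$.

We have $G\in[0,1]$, and $G(x_i;X)=1$ if $J(x_i)=1$. If $J(x_i)=0$, then $G(x_i;X)=0$ unless a point on the other side lies within $\sigma$ of $x_i$.

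We will construct functions $L_i$ with $L_i(x_j;X)=0$ for $j\ne i$ and $L_i(x_i;X)\in[0,1]$. We then set
$$F_M=G-\sum_i(1-J(x_i))\,G(x_i;X)\,L_i .$$
This gives $F_M(x_i;X)\in[0,1]$ and
$$|F_M(x_i;X)-J(x_i)|=(1-J(x_i))\,G(x_i;X)\,\big(1-L_i(x_i;X)\big).\tag{4}$$

**Step 2: construction of $L_i$.** Write $x=x_i$ and call the other points $x_1,\dots,x_{M-1}$. Let $\chi(\xi)=\phi(\xi/4)-\phi(\xi/2)$. This function is nonnegative and supported on $1\le|\xi|\le4$.

A *type* is a vector $s$ of $M-1$ powers of two in $[u^2,1]$. There are at most $C\lambda_u$ types. For each type put
$$e_j=(x_j-x)/s_j,\qquad\chi_s=\prod_j\chi(e_j).$$
By telescoping, $\sum_s\chi_s\le1$, with equality when all $|x_j-x|\ge2u^2$.

Within a type, relabel the points so that $s_1\le s_2\le\cdots$. The affine function
$$\ell_j(z)=1-\frac{\langle z-x,e_j\rangle}{s_j|e_j|^2}$$
equals 1 at $x$ and 0 at $x_j$. We set $L_i=\sum_sL^s$, where $L^s$ is defined in two cases.

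*Case I: $s_1\cdots s_m\ge u$.* Set
$$L^s=\chi_s\,\phi\Big(\frac{z-x}{s_m}\Big)\prod_{j<m}\ell_j(z).$$

*Case II: $s_1\cdots s_m<u$.* Here one affine factor will vanish at both of the first two points. Put
$$P=s_1s_3s_4\cdots s_{m+1},\qquad\alpha=\sqrt{u/P},\qquad t=\frac{\langle e_1,e_2\rangle}{|e_1|^2},\qquad p=e_2-te_1 .$$
Since $p\perp e_1$ and $\langle e_2,p\rangle=|p|^2$, the function
$$\ell_{12}(z)=\ell_1(z)-\Big(\frac1{s_2}-\frac t{s_1}\Big)\frac{\langle z-x,p\rangle}{|p|^2}$$
equals 1 at $x$ and vanishes at $x_1$ and $x_2$. If $\alpha\ge1$, set $L^s=0$. Otherwise set
$$L^s=\chi_s\,\big(1-\phi(p/\alpha)\big)\,\phi\Big(\frac{z-x}{s_{m+1}}\Big)\,\ell_{12}(z)\prod_{j=3}^m\ell_j(z).$$

In both cases, each $x_j$ is either a zero of an affine factor or outside the bump. Also $0\le L^s(x;X)\le\chi_s$. So $L_i$ has the required values.

**Step 3: each $L^s$ costs at most $C/u$.** Let $R$ be the scale of the bump and put $\xi=(z-x)/R$. Expand the affine factors as polynomials in $\xi$, using
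$$\ell_j=1-(R/s_j)\langle\xi,e_j\rangle/|e_j|^2 .$$
By (3), $\phi(\xi)$ times a monomial in $\xi$ costs at most $CR^{-m}$. Also by (3), $\chi_s$ times a fixed function of the $e_j$ that is smooth where all $e_j\neq0$ costs at most $C$. In Case I the total cost is therefore at most
$$Cs_m^{-m}\prod_{j<m}\frac{s_m}{s_j}=\frac C{s_1\cdots s_m}\le\frac Cu .$$

In Case II, the same computation gives $C\alpha^{-2}/P=C/u$ once we prove the following claim. On the support of $\chi_s$, both $1-\phi(p/\alpha)$ and each coordinate of $(1-\phi(p/\alpha))\,p/|p|^2$ agree with functions of cost at most $C\alpha^{-2}$.

Let $\varphi\ge0$ be smooth and supported in $(-1,1)$, with $\sum_{l\in\mathbb Z}\varphi(\cdot-l)=1$. Let $\tilde\chi$ be smooth, compactly supported away from 0, and equal to 1 on the support of $\chi$. On the support of $\chi_s$ we have $|p|,|t|\le4$, so
$$1-\phi(p/\alpha)=\sum_a\ \sum_{|l|\le4/a+1}\tilde\chi(e_1)\,\chi(p/a)\,\varphi(t/a-l).$$
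Here $a$ runs over those of $\alpha/2,\alpha,2\alpha,\dots$ that are at most 4.

For fixed $a$ and $l$, the vector $v=e_2/a-le_1$ is linear in $X$, and
$$\frac ta-l=\frac{\langle e_1,v\rangle}{|e_1|^2},\qquad\frac pa=v-\frac{\langle e_1,v\rangle}{|e_1|^2}\,e_1 .$$
Every summand is thus one fixed, smooth, compactly supported function of $(e_1,v)$. The same is true after multiplying it by a coordinate of $ap/|p|^2$. By (3), the two costs in the claim are at most $\sum_aC/a$ and $\sum_aC/a^2$. Both are at most $C\alpha^{-2}$, which proves the claim.

Summing over types shows that $F_M$ costs at most $C\lambda_u/u$.

**Step 4: the error.** The configurations with some $|x_j-x|<2u^2$ have measure at most $Cu^{2d}$. Outside them, (4) can be nonzero only if some Case II type has $\chi_s\ne0$ and $|p|\le4\alpha$. This covers types with $\alpha\ge1$, since $|p|\le4$.

Fix such a type and fix $x$. Each $x_j$ lies within $4s_j$ of $x$. Given $x_1$, the point $x_2$ lies in a cylinder of length $8s_2$ and radius $4\alpha s_2$. The other points therefore range over a set of measure at most
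$$C(Ps_2)^d\alpha^{d-1}=C(Ps_2)^{(d+1)/2}(us_2)^{(d-1)/2}\le Cu^ds_2^{m-1}.\tag{5}$$
We used $Ps_2\le s_1\cdots s_m<u$ and $m-1\le(d-1)/2$.

If (4) is nonzero, then some $x_j$ on the other side of the boundary lies within $\sigma$ of $x$. In particular $|x^{(1)}|\le|x_j-x|$. There are two possibilities.

- If $j=1$, then $|x^{(1)}|\le4s_1\le4u/s_2^{m-1}$, because $s_1s_2^{m-1}<u$.
- If $j\ge2$, then $s_2\le|x_j-x|\le\sigma$. Hence $|x^{(1)}|\le\sigma=u/\sigma^{m-1}\le u/s_2^{m-1}$.

So $x$ lies in a slab of measure at most $Cu/s_2^{m-1}$. Multiplying by (5) gives $Cu^{d+1}$ for each type. Since (4) is at most 1, summing over types finishes the proof. ∎

### B.3 The Interpolant as a Posterior Mean

The function $F_k$ depends on the contexts, which a confounder cannot do. The next lemma realizes it approximately as a posterior mean.

**Lemma 3.** *Fix $\zeta\in(0,\frac12)$. There is a law $\Pi$ on pairs of functions $(\rho,H)$ on $\mathbb B$ with $|\rho-1|\le\zeta$ and $\|H\|_{C^m}\le W:=C\lambda_u/u$ such that*
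$$\bar H(z;X):=\frac{\mathbb E_\Pi[H(z)\prod_j\rho(x_j)]}{\mathbb E_\Pi[\prod_j\rho(x_j)]}$$
*satisfies $\int(\bar H(x_i;X)-J(x_i))^2\,dX\le C\lambda_uu^{d+1}$ for all $1\le i\le k\le M$.*

*Proof.* We first represent a single product. Let $|f_1|,\dots,|f_k|\le1$, and put $\rho_t=1+t_0+\sum_jt_jf_j$. For $l\le M$, the product $\prod_{i\le l}\rho_t(x_i)$ is a polynomial in $t$ of degree at most $M$.

Set $t_0=-1$ and extract the coefficient of $t_1\cdots t_k$. The result is 0 if $l\ne k$. If $l=k$, it is $\sum_\pi\prod_jf_j(x_{\pi(j)})$, summed over permutations $\pi$.

This operation is a linear functional on polynomials of degree at most $M$. It is therefore a finite linear combination of evaluations at points with $\|t\|_\infty\le\zeta/(M+1)$. The points and coefficients depend only on $k$, $M$ and $\zeta$. At each of these points, $|\rho_t-1|\le\zeta$.

Now take any $\rho$ with $|\rho-1|\le\zeta$. The function $F_k(z;X)\prod_j\rho(x_j)$ is symmetric and costs at most $C\lambda_u/u$. Apply the preceding identity inside its representation (2), and divide by $k!$. Then mix uniformly over the evaluation points and over $k\le M$, absorbing the coefficients into $b$. We obtain a random pair $(\rho',H')$ with $|\rho'-1|\le\zeta$ and $\|H'\|_{C^m}\le W$ such that
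$$\mathbb E\Big[H'(z)\prod_{j\le k}\rho'(x_j)\Big]=F_k(z;X)\prod_{j\le k}\rho(x_j)\qquad\text{for all }1\le k\le M.\tag{6}$$
The bound $W$ does not depend on $\rho$.

Start from $\rho^0\equiv1$ and iterate this transition to get $(\rho^g,H^g)$ for $g=1,\dots,n$. Let $\Pi$ be the law of $(\rho^g,H^g)$ with $g$ uniform. Write $D_g=\mathbb E\prod_j\rho^g(x_j)$, which lies in $[2^{-M},2^M]$. By (6),
$$\bar H=F_k\cdot\frac{D_0+\dots+D_{n-1}}{D_1+\dots+D_n}=F_k\cdot\big(1+O(1/n)\big).$$
Take $n\ge u^{-(d+1)}$ and apply Lemma 2. ∎

### B.4 Proof of Proposition 4

**Parameters.** The assumptions give $2\le m\le(d+1)/2$. Put
$$\nu=\frac{d-1-2\beta}{d(d+3)}>0,\qquad\text{so that}\qquad\gamma_{\rm pair}=\nu+\frac\beta d,\qquad2\gamma_{\rm pair}=1-\frac1d-(d+1)\nu .$$
Choose $\mu>1/d$ with $\nu+\mu\beta<\gamma$. Let $\delta=T^{-\mu}$, and let $u$ be the power of two in $[T^{-\nu},2T^{-\nu})$. Since $T\delta^d$ decays polynomially, we can fix $M\ge m+2$ with $\delta^{1-d}(T\delta^d)^{M+1}\to0$.

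With $W$ from Lemma 3, we have, uniformly in $\epsilon\le T^{-\gamma}$,
$$\epsilon W\delta^{-\beta}\to0,\qquad\epsilon^2T\delta\,\lambda_uu^{d+1}\to0,\qquad\epsilon^4W^4T\delta\to0.\tag{7}$$
The first limit uses $\nu+\mu\beta<\gamma$, and the second uses $\gamma>\gamma_{\rm pair}$. The third follows from the first, because $T\delta^{4\beta+1}\le T\delta^d$.

**The prior.** For $q\in\mathbb Z^d$, let $\varphi_q(x)=\prod_i\varphi(x^{(i)}/\delta-q_i)$. These functions sum to one and are supported in the cells $Q_q=\delta q+(-\delta,\delta)^d$. Let $\mathcal Q$ index the cells with $q_1=0$ that meet $\mathcal X$. There are at most $C\delta^{1-d}$ of them.

For $q\in\mathcal Q$, the map $x\mapsto(x-\delta q)/(\delta\sqrt d)$ sends $Q_q$ into $\mathbb B$ and preserves $J$. Use it to transfer a pair $(\rho_q,H_q)$ from $\mathbb B$ to $Q_q$, and set $\rho_q=1$ elsewhere. Define
$$H=\sum_{q_1\ge1}\varphi_q+\sum_{q\in\mathcal Q}\varphi_qH_q,\qquad\rho=\frac1Z\prod_{q\in\mathcal Q}\rho_q,$$
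where $Z$ normalizes $\rho$. Give the family $(\rho_q,H_q)_{q\in\mathcal Q}$ the law whose density with respect to $\Pi^{\otimes\mathcal Q}$ is proportional to $Z^T$.

Each point lies in at most $2^d$ cells, so $\Lambda^{-1}\le\rho\le\Lambda$ for a small fixed $\zeta$. Derivatives of $H$ of order $j\le m$ are bounded by $CW\delta^{-j}$. Hence $[H]_{\beta'}\le CW\delta^{-\beta'}$ for each $\beta'\le\beta$. By (7), condition (1) holds for $\beta$ and for any fixed smaller index.

**The posterior.** The likelihood of the contexts is $Z^{-T}\prod_q\prod_t\rho_q(x_t)$, and the prior cancels the factor $Z^{-T}$. Given the contexts, the pairs $(\rho_q,H_q)$ are therefore independent. The posterior mean of $H_q$ is the function $\bar H_q$ of Lemma 3, evaluated on the contexts in $Q_q$.

Let $N_q$ count the contexts in $Q_q$, and let $\mathcal V$ be the event that $N_q\le M$ for all $q\in\mathcal Q$. Given $\rho$, the contexts are i.i.d. with density at most $\Lambda$. Thus
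$$\mathbb P(\mathcal V^c)\le C\delta^{1-d}(CT\delta^d)^{M+1}\to0 .$$

Put $D=J-H=\sum_{q\in\mathcal Q}\varphi_q(J-H_q)$, and let $\bar D$ be its posterior mean. Jensen's inequality gives
$$\sum_t\bar D(x_t)^2\le\sum_{q\in\mathcal Q}\ \sum_{x_t\in Q_q}(J-\bar H_q)(x_t)^2 .$$
Sum over the possible sets of $k\le M$ rounds in each cell. The density bound and Lemma 3 give
$$\mathbb E\Big[\mathbb I_{\mathcal V}\sum_t\bar D(x_t)^2\Big]\le C\delta^{1-d}\sum_{k=1}^M(CT\delta^d)^k\,\lambda_uu^{d+1}\le CT\delta\,\lambda_uu^{d+1}.\tag{8}$$
We also have
$$\mathbb E\Big[\mathbb I_{\mathcal V}\sum_{q\in\mathcal Q}N_q^2\Big]\le M\,\mathbb E\sum_{q\in\mathcal Q}N_q\le CT\delta.\tag{9}$$

**Comparing the bits.** The contexts have the same marginal law in both experiments. Condition on them, and let $D'$ be an independent posterior copy of $D$. The $\chi^2$-divergence of the perturbed bits from fair bits satisfies
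$$1+\chi^2=\mathbb E\prod_t\big(1+16\epsilon^2D(x_t)D'(x_t)\big)\le\mathbb E\exp\Big(16\epsilon^2\sum_tD(x_t)D'(x_t)\Big).$$
The inequality is valid because every factor is nonnegative by (1).

The exponent is a function of the independent pairs $(H_q,H_q')$. Changing the $q$th pair changes it by at most $C\epsilon^2W^2N_q$. The bounded differences inequality gives
$$\log(1+\chi^2)\le16\epsilon^2\sum_t\bar D(x_t)^2+C\epsilon^4W^4\sum_{q\in\mathcal Q}N_q^2 .$$
By (7), (8) and (9), the right side tends to zero in probability. The total variation distance is at most $\mathbb E\min\{1,\sqrt{\chi^2}\}$, which therefore tends to zero. ∎

### B.5 Proof of Theorem 1

The upper bound follows from Proposition 2, since the largest applicable $\gamma$ satisfies $1-2\gamma=e(\beta,d)$. For the lower bound, we apply Proposition 3 in three cases.

**Case 1 ($\beta\ge(d-1)/2$, or known density).** Take $\rho\equiv1$. Let $H$ be a smooth step in $x^{(1)}$ that rises from 0 to 1 on $[0,w]$, where $w=(C\epsilon/L)^{1/\beta}$. Then (1) holds, and the two laws of the bits have KL divergence at most $CT\epsilon^2w$. So a jump of size $\epsilon=cT^{-\max\{1/3,\gamma_{\rm rd}\}}$ is hidden for small $c$. This gives regret at least $cT^{1/(2\max\{\beta,1\}+1)}$.

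**Case 2 ($\beta_d\le\beta<(d-1)/2$).** Here $1/3\le\gamma_{\rm pair}<1/2$. We may assume $\eta<1/3$. By Proposition 4, a jump of size $\epsilon=T^{-\gamma_{\rm pair}-\eta/2}$ is hidden. This gives $\mathfrak R(T)\ge cT^{1-2\gamma_{\rm pair}-\eta}$.

**Case 3 ($\beta<\beta_d$).** Choose $\beta'$ with $\max\{\beta,1,(d-1)/4\}<\beta'<\beta_d$. At smoothness $\beta'$ we have $\gamma_{\rm pair}<1/3$. Apply Proposition 4 at $\beta'$ with $\gamma=1/3$ and $\epsilon=c_0T^{-1/3}$. Its prior also satisfies (1) at smoothness $\beta$, so $\mathfrak R(T)\ge cT^{1/3}$. ∎
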